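\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheoremstyle{break}{\parskip}{\parskip}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{observation}[definition]{Observation}

\newcommand{\BM}{\textsc{Budget Minimization}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}

\title{Budget Minimization with Small Range:\\ Directed Pathwidth in Randomized FPT Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \BM, jobs with positive and negative costs must be ordered, subject to precedence constraints, so that no prefix costs more than a given budget $B$.
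The \emph{range} of an instance is the difference $k$ between $B$ and the least cost of an ideal of the precedence order.
For integer costs, known algorithms take time $n^{O(k)}$.
We give a randomized algorithm for integer costs that never errs and whose expected running time is $F(k)$ times a fixed polynomial.
As a consequence, one can decide in expected time $F(k)\,n^{O(1)}$ whether an arbitrary digraph has directed pathwidth at most $k$, and likewise for directed cutwidth.
Up to the use of randomness, this answers the question whether these two width parameters are fixed-parameter tractable.

The algorithm rests on a Helly-type theorem: if the budget is insufficient, then a set of jobs whose size depends only on $k$ already shows this.
Its proof is a compactness argument, and we obtain no explicit bound on this size or on $F$.
With $B$ in place of the range as the parameter, the problem is W[1]-hard.
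\end{abstract}

\section{Introduction}

Suppose that a set $N$ of $n$ jobs is carried out one job at a time, and that job $j$ changes the amount of some resource in use by an integer $c_j$.
The resource may be money, memory, or the energy of an RNA molecule that refolds one base pair at a time.
A partial order $\unlhd$ on $N$ says which jobs have to wait for which.
A \emph{schedule} is a linear extension of $\unlhd$, and its \emph{budget} is the largest cost $c(P)=\sum_{j\in P}c_j$ of one of its prefixes $P$, the empty prefix included.
\BM{} asks for a schedule whose budget is at most a given integer $B\ge0$.

Every prefix is an ideal of $\unlhd$.
Let $c_{\min}\le 0$ be the least cost of an ideal, which is found by one minimum cut computation.
The prefix costs of a solution lie between $c_{\min}$ and $B$, and we call
\[
k:=B-c_{\min}
\]
the \emph{range} of the instance.
If no ideal has negative cost, the range is just $B$.
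This special case already contains the problem of computing the directed pathwidth of a digraph.

\paragraph{Related Work}
The problem is also known as minimizing the maximum cumulative cost.
It is NP-hard even for the instances that come from RNA folding \cite{Manuch,Rafiey}, and polynomial for series-parallel orders \cite{AbdelWahab,Monma}.
Our starting point is the paper of Gottschau, Happach, Kaiser, and Waldmann \cite{GHKW}.
They decompose optimal schedules into irreducible blocks, and they solve convex bipartite orders by guessing the first negative job and decomposing what remains.
They close by suggesting that one restrict the costs rather than the order, for instance by requiring all non-empty ideals to have positive cost, in the hope of obtaining approximation algorithms.

Exact algorithms with running time $n^{O(k)}$ were given by Thachuk et al.\ \cite{Thachuk} for RNA energy barriers, by Tamaki \cite{Tamaki} for directed pathwidth, and by Nagamochi \cite{Nagamochi} for layouts of non-negative integer submodular functions.
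The range was introduced as a parameter, for unit costs, by Bulteau, Marchand, and Ponty \cite{Bulteau}, who also established the connection with directed pathwidth.
To our knowledge, it has been open since Tamaki's work whether $k$ can be removed from the exponent, that is, whether directed pathwidth is fixed-parameter tractable (FPT).

FPT algorithms are known for undirected pathwidth and cutwidth and for topological orderings of acyclic digraphs \cite{BodlaenderKloks,BFT}, and for semicomplete and almost semicomplete digraphs \cite{FominPilipczuk,Kitsunai}.
Undirected cutwidth also has obstructions of bounded size \cite{Giannopoulou}.
The undirected arguments use that the two sides of a small cut interact only through a few edges or vertices.
This fails in digraphs, where a small cut may be crossed by any number of arcs in the direction that is not counted.

\paragraph{Our Results}
We give a zero-error randomized algorithm for \BM{} with integer costs whose expected running time is $F(k)$ times a fixed polynomial in the input size.
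The partial order is arbitrary.

In Section~\ref{sec:parameter}, we note that the problem is W[1]-hard for the parameter $B$ alone, and we translate it into a problem about cuts in a network.

In Section~\ref{sec:structure}, we prove the structural result behind the algorithm.
Let $B\ge\max\{0,c(N)\}$.
If a schedule of budget at most $B$ exists, then every set $W$ of jobs can be ordered so that each initial segment has the form $I\cap W$ for an ideal $I$ with $c(I)\le B$.
We show that this condition is also sufficient when it is imposed only on sets $W$ up to a size that depends on the range alone (Corollary~\ref{cor:helly}).
The induction requires a stronger statement, which says that a small set of jobs suffices to rule out all candidates for the first job on one side of a small cut (Theorem~\ref{thm:blocking}).

In Section~\ref{sec:algorithm}, we use the stronger statement to find a correct first job after a polylogarithmic expected number of recursive trials instead of $n$.
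For this search we adapt the randomized linear programming method of Seidel \cite{Seidel} and of Sharir and Welzl \cite{SharirWelzl}.
This gives the algorithm (Theorem~\ref{thm:algorithm}) and its consequences for \BM, directed pathwidth, and directed cutwidth (Corollaries~\ref{cor:bm} and~\ref{cor:width}).

The proof in Section~\ref{sec:structure} uses an ultraproduct and yields no explicit bounds.
The algorithm does not need to know them: one and the same algorithm works for all $k$.
Section~\ref{sec:conclusion} lists what remains open.

\section{Hardness and the Choice of Parameter}\label{sec:parameter}

A simple reduction shows why the budget is measured from $c_{\min}$ and not from zero.

\begin{lemma}[Hardness for the Parameter $B$]
\BM{} is W[1]-hard when parameterized by $B$, even for bipartite partial orders.
\end{lemma}
\begin{proof}
Let $G$ be a graph with at least two vertices, in which we look for a clique of size $w\ge2$.
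Add $w$ pairwise non-adjacent vertices and join them to all old vertices.
Each vertex becomes a job of cost $w$, and each edge becomes a job of cost $-1$ that is preceded by its two ends.
Set
\[
B:=w(w+1)-\tbinom w2=w(w+2)-\tbinom{w+1}2 .
\]
In a schedule of budget at most $B$, consider the prefix that ends with the $(w+2)$nd vertex.
It must contain $\binom{w+1}2$ edges, so the first $w+1$ vertices form a clique.
At least $w$ of them belong to $G$.

Conversely, schedule a $w$-clique of $G$, then the new vertices, then the other vertices, and insert each edge as early as possible.
For $i\le w+1$, the cost just after the $i$th vertex is $iw-\binom{i-1}2\le B$.
From the $(w+1)$st vertex on, each vertex has at least $w$ earlier neighbors, so the cost never exceeds $B$.
\end{proof}

It will be convenient to express both costs and precedence constraints by arcs.

\begin{definition}[Networks]
A \emph{network} $D$ is a directed multigraph on a set $V$ of jobs and two further vertices $s$ and $t$.
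The \emph{cost} $f(X)$ of a set $X\subseteq V$ is the number of arcs that enter $X\cup\{s\}$.
We write $\lambda:=\min_{X\subseteq V}f(X)$.
\end{definition}

\begin{observation}[Normalization]\label{obs:normal}
From a network with cost function $f$, one can compute in polynomial time a network with cost function $f-\lambda$, even if arc multiplicities are given in binary.
\end{observation}
\begin{proof}
A maximum flow gives $\lambda$ arc-disjoint paths from $t$ to $s$.
Each of them enters $X\cup\{s\}$ once more often than it leaves this set.
Reversing all of them lowers every cost by $\lambda$.
\end{proof}

\begin{lemma}[Reduction to Networks]\label{lem:reduction}
From an instance of \BM{} with range $k$, one can compute in polynomial time a network on the jobs $N$ with $\lambda=0$ in which $f(X)\le k$ holds exactly for the ideals $X$ with $c(X)\le B$.
\end{lemma}
\begin{proof}
Let $C$ be the sum of $|c_j|$ over all jobs of negative cost.
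Insert $c_j$ arcs from $t$ to $j$ if $c_j>0$, and $|c_j|$ arcs from $j$ to $s$ if $c_j<0$.
For distinct jobs $i\unlhd j$, insert $B+C+1$ arcs from $i$ to $j$.
An ideal $X$ now has cost $c(X)+C$, and every other set has cost above $B+C$.
The minimum is $c_{\min}+C$.
Apply Observation~\ref{obs:normal}.
\end{proof}

\section{Structure of Infeasible Instances}\label{sec:structure}

Throughout this section, a network $D$ comes with an integer bound $k$ on the cost.
The function $f$ is non-negative and submodular.
We mostly use submodularity in the form
\begin{equation}\label{eq:uncross}
f(Z)\le f(P\cup Z)\ \Rightarrow\ f(P\cap Z)\le f(P),
\qquad
f(Z)\le f(P\cap Z)\ \Rightarrow\ f(P\cup Z)\le f(P).
\end{equation}
For $S\subseteq M\subseteq V$, let $[S,M]$ be the family of all sets between $S$ and $M$, and let $\mu(S,M)$ be their least cost.
The sets that attain it are the \emph{minimizers} of $[S,M]$.
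They are closed under union and intersection, so there is a smallest and a largest one.
If $X\subseteq Y$ are minimizers of $[S,M]$, then \eqref{eq:uncross} gives
\begin{equation}\label{eq:clip}
f\bigl((P\cup X)\cap Y\bigr)\le f(P)\qquad\text{for all }P\in[S,M].
\end{equation}
The network $D[S,M]$ arises by contracting $S$ into $s$ and $V\setminus M$ into $t$.
Its jobs are $M\setminus S$, and its cost function is $X\mapsto f(S\cup X)$.

\subsection{Schedules for a Subset of the Jobs}

We relax the problem by insisting only for some of the jobs that they be carried out one at a time.

\begin{definition}[$R$-Schedules and Feasible Sets]
Let $R\subseteq V$.
An \emph{$R$-schedule} from $X$ to $Y$ is a chain of sets $X=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_m=Y$ in which each difference $P_i\setminus P_{i-1}$ contains at most one job of $R$.
It is \emph{within budget} $k$ if $f(P_i)\le k$ for all $i$.
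The set $R$ is \emph{feasible} in $D$ if there is an $R$-schedule from $\emptyset$ to $V$ within budget $k$.
\end{definition}

Repeated sets in a chain are tacitly omitted.
Subsets of feasible sets are feasible, and our task is to decide whether $V$ is feasible.
We call $X\cap R$ the \emph{trace} of $X$ on $R$.
The next lemma shows that the sets of an $R$-schedule can be chosen independently of one another.
In particular, feasibility of $R$ can be tested with $2^{|R|}$ minimum cut computations.

\begin{lemma}[Traces Suffice]\label{lem:traces}
Suppose $f(\emptyset),f(V)\le k$.
Then $R$ is feasible if and only if it can be ordered so that every initial segment is the trace of a set of cost at most $k$.
\end{lemma}
\begin{proof}
Necessity is clear.
For $T\subseteq R$, let $X_T$ be the smallest among the cheapest sets with trace $T$.
If $T\subseteq T'$, then $X_T\cup X_{T'}$ has trace $T'$ and $X_T\cap X_{T'}$ has trace $T$.
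By \eqref{eq:uncross}, $f(X_T\cap X_{T'})\le f(X_T)$, and hence $X_T\subseteq X_{T'}$.
So the sets $X_T$ of the initial segments, together with $\emptyset$ and $V$, form an $R$-schedule.
\end{proof}

\subsection{Irreducible Networks and the First Job}

We alternate between two operations, splitting into irreducible blocks and choosing a first job.
This follows the pattern of the algorithm for convex orders in \cite{GHKW}, with a notion of irreducibility that can be tested by minimum cuts.
The uncrossing argument in the next lemma is standard, compare \cite{Tamaki,Nagamochi}.

Call a network \emph{irreducible} if $V\neq\emptyset$ and $f(X)>\lambda$ for all $X$ other than $\emptyset$ and $V$.

\begin{lemma}[Splitting at a Minimum]\label{lem:split}
Let $f(Z)=\lambda$.
Then $R$ is feasible in $D$ if and only if $R\cap Z$ is feasible in $D[\emptyset,Z]$ and $R\setminus Z$ is feasible in $D[Z,V]$.
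\end{lemma}
\begin{proof}
Schedules for the two parts can be concatenated.
Conversely, by \eqref{eq:uncross}, replacing every set $P$ of a schedule by $P\cap Z$, or every set by $P\cup Z$, increases no cost.
\end{proof}

Repeated splitting partitions the jobs into irreducible networks with the same minimum $\lambda$, which we call the \emph{blocks} of $D$.
This takes polynomial time, since a set $Z\ne\emptyset,V$ of cost $\lambda$ can be found by computing $\mu(\{x\},V\setminus\{y\})$ for all jobs $x\ne y$.

The \emph{reverse} of a network is obtained by reversing all arcs and exchanging $s$ and $t$.
Its cost function is $X\mapsto f(V\setminus X)$, so it has the same feasible sets.
Call an irreducible network \emph{prepared} if $f(\emptyset)=\lambda<k$ and $f(V)\le k$.
Call it \emph{trivial} if neither it nor its reverse is prepared.
In a trivial network, either one of $f(\emptyset)$ and $f(V)$ exceeds $k$ and no set is feasible, or $f(\emptyset)=f(V)=\lambda=k$ and exactly the sets of size at most one are feasible.

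Progress is measured by the \emph{depth} of a network.
It is $2(k-\lambda)$ if only one set has cost $\lambda$, and $2(k-\lambda)+1$ otherwise.
Splitting and reversing do not increase the depth.

For a job $v$, let $D_v$ be the network $D$ with one more arc from $v$ to $s$, and with the same bound $k$.
Its cost function is
\[
f_v(X)=\begin{cases}f(X)&\text{if }v\in X,\\ f(X)+1&\text{if }v\notin X.\end{cases}
\]
Thus a schedule for $D_v$ need not start with $v$, but it may use the last unit of the budget only once $v$ is done.
Raising the minimum cut by adding arcs that spare a solution is also the idea of flow-augmentation \cite{KKPW}, but we do not use that technique.

\begin{lemma}[Choosing the First Job]\label{lem:first}
Let $D$ be prepared.
Then every $D_v$ has smaller depth than $D$, and a set $R$ is feasible in $D$ if and only if it is feasible in some $D_v$.
\end{lemma}
\begin{proof}
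We have $f_v(X)>\lambda$ for all $X\ne V$.
If $f(V)>\lambda$, the minimum therefore increases.
If $f(V)=\lambda$, the minimum is attained twice in $D$ and only once in $D_v$.
In both cases the depth drops.

Given an $R$-schedule for $D$ within budget $k$, take $v$ from its first non-empty set.
Since $f_v(\emptyset)=\lambda+1\le k$, the schedule works for $D_v$.
The converse follows from $f\le f_v$.
\end{proof}

\subsection{Small Obstructions and Small Blocking Sets}

\begin{definition}[Blocking Sets]
Let $D$ be prepared and $A,R\subseteq V$.
We say that $R$ \emph{blocks} $A$ if $R$ is infeasible in $D_v$ for every $v\in A$.
\end{definition}

We can now state the two structural results.

\begin{theorem}[Small Obstructions]\label{thm:obstruction}
For every integer $d$ there is a number $g(d)$ such that, in a network of depth at most $d$, every infeasible set has an infeasible subset of size at most $g(d)$.
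\end{theorem}

\begin{theorem}[Small Blocking Sets]\label{thm:blocking}
For all integers $d,e\ge0$ there is a number $h(d,e)$ with the following property.
Let $D$ be a prepared network of depth at most $d$, and let $f(A)\le\lambda+e$.
Then every set that blocks $A$ has a subset of size at most $h(d,e)$ that blocks $A$.
\end{theorem}

Together with Lemmas~\ref{lem:reduction} and~\ref{lem:traces}, the first theorem gives the statement from the introduction.

\begin{corollary}[Helly Property of Budget Minimization]\label{cor:helly}
Consider an instance with integer costs, $B\ge\max\{0,c(N)\}$, and range $k$.
It has a schedule of budget at most $B$ if and only if every set $W$ of at most $g(2k+1)$ jobs can be ordered so that each initial segment equals $I\cap W$ for an ideal $I$ with $c(I)\le B$.
\end{corollary}

We prove both theorems by one induction on $d$.
If $d<0$, then $\lambda>k$, and Theorem~\ref{thm:obstruction} holds with $g(d)=0$.
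For $d\ge0$, Theorem~\ref{thm:blocking} for $d$ implies Theorem~\ref{thm:obstruction} with $g(d)=\max\{2,h(d,d)\}$.
Indeed, by Lemma~\ref{lem:split} it suffices to treat a block.
A trivial block needs at most two jobs.
Any other block is prepared, possibly after reversal.
There $f(V)\le k\le\lambda+d$, and by Lemma~\ref{lem:first} a set is infeasible exactly if it blocks $V$.

It remains to deduce Theorem~\ref{thm:blocking} for $d$ from Theorem~\ref{thm:obstruction} for $d-1$.
This takes up the rest of the section.
We write $g:=g(d-1)$.

\subsection{A Limit Counterexample}\label{sec:limit}

Suppose that $h(d,e)$ does not exist.
Then there is a sequence of instances $(D,k,A,R)$ as in Theorem~\ref{thm:blocking} in which $R$ is an inclusion-minimal set blocking $A$ and $|R|$ tends to infinity.
By Observation~\ref{obs:normal}, we may assume $\lambda=0$, so that $1\le k\le d/2$ and $f(A)\le e$.

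We pass to the ultraproduct of this sequence along a non-principal ultrafilter and again denote it by $(D,k,A,R)$; see \cite{Goldblatt} for background.
Now $R$ is infinite, while $k$ and $f(A)$ are ordinary integers.
All sets of jobs, schedules, and indexed families below are \emph{internal}, that is, represented by sequences of finite objects.
The words ``finite'' and ``infinite'' keep their ordinary meaning.
We use two standard facts.
\begin{itemize}
\item By \L o\'s's theorem, first-order statements about finite networks carry over to internal objects.
This includes the lemmas above, the induction hypothesis, and the existence of minimal members of non-empty internal families.
\item An internal counting function on jobs, or on sets of jobs, attains its maximum.
So if all its values are finite, they have a common finite bound.
We refer to this as \emph{overspill}.
\end{itemize}

The counterexample provides two kinds of objects.
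First, by Lemma~\ref{lem:first} and the induction hypothesis, every $v\in A$ has a set
\[
W(v)\subseteq R,\qquad |W(v)|\le g,\qquad W(v)\text{ infeasible in }D_v .
\]
Second, for every $j\in R$, the set $R\setminus\{j\}$ does not block $A$.
So there is an $(R\setminus\{j\})$-schedule $L_j$ from $\emptyset$ to $V$ within budget $k$ in which every set disjoint from $A$ costs at most $k-1$.
We fix an internal family $(L_j)_{j\in R}$ of such schedules.
Our aim is to splice them into a schedule for some $W(v)$ in $D_v$.

Since $f(\emptyset)=0$, no arc enters $s$.
Let $H\subseteq A$ be a finite non-empty set that contains the heads of all arcs counted by $f(A)$.
Call a set of jobs \emph{early} if it is disjoint from $H$.
By irreducibility, non-empty early sets cost at least $1$.
Let $q(X)$ be the number of arcs counted by $f(X)$ whose head lies outside $A$.
By the choice of $H$,
\begin{equation}\label{eq:separate}
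f(X)=f(X\cap A)+q(X)\qquad\text{for every early set }X .
\end{equation}
It follows that
\begin{equation}\label{eq:slack}
q(P)\le k-1\qquad\text{for every early set $P$ of a schedule }L_j .
\end{equation}
Indeed, either $P\cap A=\emptyset$ and $f(P)\le k-1$, or $f(P\cap A)\ge1$.

\begin{definition}[Spread Families]
Let $\delta:=1/\bigl(4k(g+1)^{g+1}\bigr)$.
Let $(X_j)_{j\in J}$ be a family in which $X_j$ is an early set of $L_j$.
It is \emph{spread} if there is a finitely supported probability distribution on $J$ under which every index has probability at most $\delta$, and $\Pr[x\in X_j]\le\delta$ for every $x\in A$.
\end{definition}

If $J$ is infinite and each job of $A$ lies in only finitely many $X_j$, then the family is spread.
This is because overspill bounds these numbers uniformly, so the uniform distribution on a large finite subset of $J$ will do.
The point of a spread family is that its jobs from $A$ can be averaged away.

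\begin{lemma}[Removing Rare Jobs]\label{lem:average}
Let $\beta\le k-1$ be an integer, let $(X_j)_{j\in J}$ be spread with $q(X_j)\le\beta$ for all $j$, and let $W\subseteq R$ with $|W|\le g$.
Then there is an index $j\in J\setminus W$ and, for every set $P\subseteq X_j$ of $L_j$, a set $\widetilde P$ with the same trace on $W$, such that $f(\widetilde P)\le k-1$ for all these $P$ and $f(\widetilde{X_j})\le\beta$.
\end{lemma}
\begin{proof}
With probability at least $1-2g\delta\ge\frac12$, a random index $i$ satisfies $i\notin W$.
For such $i$, the schedule $L_i$ up to $X_i$ adds jobs of $W$ one at a time, and there are at most $(g+1)^g$ possibilities for the sequence of these jobs.
Condition on $i\notin W$ and on the most likely sequence.
Afterwards $\Pr[x\in X_i]\le\delta':=2(g+1)^g\delta<1/k$ for all $x\in A$.
Let $j$ be any index in the support.

Fix the trace $T$ of a set $P\subseteq X_j$ of $L_j$.
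For $i$ in the support, let $P_i$ be the last set of $L_i$ that has trace $T$ and is contained in $X_i$.
Put $\gamma:=\beta$ if $T=X_j\cap W$, and $\gamma:=k-1$ otherwise.
Then $q(P_i)\le\gamma$, by assumption or by \eqref{eq:slack}.

Let $y(x):=\Pr[x\in P_i]$ for jobs $x$, and let $y(s):=1$ and $y(t):=0$.
For $0<\theta\le1$, the set $Z_\theta:=\{x\in V: y(x)\ge\theta\}$ has trace $T$.
An arc from $u$ to $w$ enters $Z_\theta\cup\{s\}$ for a set of values $\theta$ of measure $\max\{0,y(w)-y(u)\}$, which is at most the probability that it enters $P_i\cup\{s\}$.
Hence $\int_0^1q(Z_\theta)\,d\theta\le\gamma$.
Since $(1-\delta')(\gamma+1)>\gamma$, some $\theta>\delta'$ has $q(Z_\theta)\le\gamma$.
This set is disjoint from $A$, so $f(Z_\theta)=q(Z_\theta)$, and we take it as $\widetilde P$.
\end{proof}

We say that $X$ \emph{spans} a set $F$ if $\mu(X\cap F,F)=f(F)$.
In that case \eqref{eq:uncross} gives $f(P\cup F)\le f(P)$ for all $P\supseteq X$.
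The following lemma is the only place where the sets $W(v)$ are used.

\begin{lemma}[Two Impossible Families]\label{lem:impossible}
No spread family $(X_j)_{j\in J}$ has either of the following properties.
\begin{enumerate}[label=(\roman*)]
\item Some job $v\in A$ lies, for every $j\in J$, in the set that follows $X_j$ in $L_j$.
\item There are an integer $\beta\le k-1$ and a non-empty set $F\subseteq A$ with an $R$-schedule from $\emptyset$ to $F$ within budget $k-\beta$, such that every $X_j$ spans $F$ and satisfies $q(X_j)\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem:average} to $W(v)$ with $\beta=k-1$.
Take the sets $\widetilde P$, followed by the sets of $L_j$ after $X_j$.
The former cost at most $k-1$, and the latter contain $v$.
So $f_v\le k$ on all of them.
Their traces grow from $\emptyset$ to $W(v)$ by at most one job at a time.
By Lemma~\ref{lem:traces}, $W(v)$ is feasible in $D_v$, a contradiction.

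(ii) Let $\emptyset\subsetneq F_1\subsetneq\dots\subsetneq F_m=F$ be the schedule, and pick $v\in F_1$.
Apply Lemma~\ref{lem:average} to $W(v)$.
With $P$ running through $L_j$, consider in turn the sets
\[
\widetilde P\quad(P\subseteq X_j),\qquad
\widetilde{X_j}\cup F_i\quad(1\le i\le m),\qquad
P\cup F\quad(P\supseteq X_j).
\]
Sets of the first kind cost at most $k-1$.
Sets of the second kind contain $v$ and cost at most $f(\widetilde{X_j})+f(F_i)\le k$.
Sets of the third kind contain $v$ and cost at most $f(P)\le k$, because $X_j$ spans $F$.
The traces again grow from $\emptyset$ to $W(v)$ by at most one job at a time, and we get the same contradiction.
\end{proof}

\subsection{Fronts}

We will construct a family as in Lemma~\ref{lem:impossible}(ii) by moving backwards in many of the schedules $L_j$ at once.

\begin{definition}[Fronts]
A \emph{front} is a family $\Pc=(P_j)_{j\in J}$, with $J\subseteq R$ infinite and $P_j$ an early set of $L_j$, whose \emph{core}
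$K(\Pc):=A\cap\bigcap_{j\in J}P_j$
is non-empty.
Its \emph{hull} is $M(\Pc):=A\cap\bigcup_{j\in J}P_j$.

A front $\Pc'=(P'_j)_{j\in J'}$ \emph{refines} $\Pc$, written $\Pc'\le\Pc$, if $J'\subseteq J$ and $P'_j\subseteq P_j$ for all $j\in J'$.
If $P'_j=P_j$ for all $j\in J'$, it is the \emph{restriction} of $\Pc$ to $J'$.
\end{definition}

Restricting a front can only enlarge its core.

\begin{lemma}[Moving Backwards]\label{lem:back}
Fronts exist.
For every front and every $x\in A$, there is a refinement none of whose sets contains $x$.
\end{lemma}
\begin{proof}
Let $(P_j)$ be the given front or, for the first claim, the family with $P_j=V$ for all $j\in R$ and any $x\in A$.
Put $H':=H\cup\{x\}$.
If infinitely many $P_j$ are disjoint from $H'$, we keep these and are done.
Otherwise, for each $j$ with $P_j\cap H'\ne\emptyset$, let $X_j\subseteq P_j$ be the last set of $L_j$ that is disjoint from $H'$.
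As $H'$ is finite, we can keep infinitely many indices for which the next set contains the same job of $H'$.
By Lemma~\ref{lem:impossible}(i), this family is not spread.
So some job of $A$ lies in infinitely many $X_j$, and these sets form the required front.
\end{proof}

For a front $\Pc$, let $\beta(\Pc)$ be the least integer such that $q\le\beta(\Pc)$ holds on all sets of some refinement of $\Pc$.
It is at most $k-1$ by \eqref{eq:slack}, and it does not decrease under refinement.
Fix a front $\Pc^0=(P^0_j)$ for which it is largest, and put
\[
\beta:=\beta(\Pc^0),\qquad \kappa:=k-\beta .
\]
\emph{From now on, all fronts are refinements of $\Pc^0$.}
Every such front $\Pc=(P_j)_{j\in J}$ has two properties.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} It has a refinement all of whose sets satisfy $q\le\beta$.
\item\label{B2} For all but finitely many $j\in J$, every set $P$ of $L_j$ with $P_j\subseteq P\subseteq P_j^0$ satisfies $f(P\cap A)\le\kappa$.
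\end{enumerate}
The first holds by the maximality of $\beta$.
If the second failed, then by \eqref{eq:separate} there would be such a set with $q(P)<\beta$ for infinitely many $j$.
These sets contain $K(\Pc)$, so they would form a refinement of $\Pc^0$, contrary to the definition of $\beta(\Pc^0)$.

Call $Q\subseteq A\setminus H$ \emph{reachable} if there is an $R$-schedule from $\emptyset$ to $Q$ within budget $\kappa$.
If $Q$ is reachable, then so is every minimizer $F$ of an interval $[S,Q]$: intersect the schedule with $F$ and use \eqref{eq:uncross}.

Next, let $M\subseteq A\setminus H$ satisfy $f(M)\le k$ or $M\supseteq M(\Pc)$.
We define the \emph{rank} of $\Pc$ in $M$ as
\[
\rho(\Pc,M):=\max_{\Pc'\le\Pc}\ \mu\bigl(K(\Pc')\cap M,\,M\bigr).
\]
The rank is at most $k$, as witnessed by $M$ in the first case and by any set $P'_j\cap A$ in the second.
It is zero exactly if each job of $M$ lies in only finitely many sets of $\Pc$.
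The rank does not increase under refinement.
So $\Pc$ has a refinement that is \emph{$M$-stable}, meaning that all its refinements have the same rank in $M$.
We say that $\Pc$ \emph{attains} its rank in $M$ if $\mu(K(\Pc)\cap M,M)=\rho(\Pc,M)$.

\begin{observation}[Attaining the Rank]\label{obs:rank}
Let $\Pc$ and $M$ be as above.
\begin{enumerate}[label=(\roman*)]
\item Some restriction of $\Pc$ has the same rank in $M$ and attains it.
\item If $\Pc$ attains its rank in $M$, then the largest minimizer of $[K(\Pc)\cap M,M]$ contains every job of $M$ that lies in infinitely many sets of $\Pc$.
\end{enumerate}
\end{observation}
\begin{proof}
For (i), restrict $\Pc$ to the index set of a refinement that achieves the maximum.
For (ii), restrict $\Pc$ to the sets that contain the job $x$ in question.
The new core contains $K(\Pc)\cup\{x\}$.
Hence some set in $[K(\Pc)\cap M,M]$ contains $x$ and costs at most $\rho(\Pc,M)$, and this set is a minimizer.
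\end{proof}

The schedule $L_j$ is not an $R$-schedule, and its faulty step may occur at the very beginning.
So we cannot use it to show that a set is reachable.
The next lemma shows that the jobs which many of the $L_j$ carry out sufficiently early can nevertheless be reached without a fault.

\begin{lemma}[Common Early Jobs Can Be Reached]\label{lem:cover}
There are a front $\Pc^*=(P^*_j)_{j\in J^*}$ and a finite number $m_0\ge1$ such that, for every $J\subseteq J^*$ with at least $m_0$ elements, $A\cap\bigcap_{j\in J}P^*_j$ is contained in a reachable set.
\end{lemma}
\begin{proof}
\emph{Choice of $\Pc^*$.}
Consider all pairs $(\Pc,M)$ with $M(\Pc)\subseteq M\subseteq A\setminus H$ in which $\Pc$ is $M$-stable.
Choose one of largest rank $\ell$.
Since cores are non-empty, $\ell\ge1$.
Among the restrictions of this $\Pc$, choose $\Pc^1=(P^1_j)_{j\in J^1}$ so that $\mu(K(\Pc^1),M(\Pc^1))$ is largest, and write $M^1:=M(\Pc^1)$.
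Let $\Pc^*\le\Pc^1$ be $M^1$-stable.
Its rank in $M^1$ is at least $\ell$ because $M^1\subseteq M$, and so it equals $\ell$.

The front $\Pc^1$ was chosen for the following property.
\begin{itemize}
\item[$(\ast)$] Let $J'\subseteq J^1$ be infinite, let $S\subseteq A\cap\bigcap_{j\in J'}P^1_j$, and let $Y$ be the smallest minimizer of $[S,M^1]$.
Then each job of $Y$ lies in $P^1_j$ for all but finitely many $j\in J'$.
\end{itemize}
To see this, restrict $\Pc^1$ to any infinite subset of $J'$, and let $K''$ and $M''$ be the resulting core and hull.
Then
\[
\mu(K(\Pc^1),M^1)\le\mu(K'',M^1)\le\mu(K'',M'')\le\mu(K(\Pc^1),M^1).
\]
So a minimizer $Z''$ of $[K'',M'']$ is also a minimizer of $[K'',M^1]$.
By \eqref{eq:uncross}, $f(Y\cap Z'')\le f(Y)$.
Since $S\subseteq Y\cap Z''$, we get $Y\subseteq Z''\subseteq M''$.
Thus no job of $Y$ is missed by all sets of such a restriction, which is $(\ast)$.

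\emph{Reduction to one step.}
By overspill, it suffices to prove the assertion for infinite $J$.
Let $\Pc$ now denote the restriction of $\Pc^*$ to $J$, and let $K$ be its core.
By Observation~\ref{obs:rank}(i), we may shrink $J$ so that $\mu(K,M^1)=\ell$.
Property~\ref{B2} then gives $\ell\le\kappa$.
Let $Z$ be the smallest minimizer of $[K,M^1]$.
We show that $Z$ is reachable.

Choose $Q\subseteq Z$ inclusion-minimal such that $f(Q)\le\ell$ and there is an $R$-schedule from $Q$ to $Z$ within budget $\kappa$.
The set $Z$ itself has these properties.
Suppose that $Q$ contains a job $x$.
We will find sets $X\subseteq Y$ such that
\begin{equation}\label{eq:window}
x\notin X,\qquad Q\subseteq Y,\qquad f(X)=f(Y)=\mu(X,Y)=\ell,
\end{equation}
together with an $R$-schedule from $X$ to $Y$ within budget $\kappa$.
Every set $P$ of that schedule satisfies $f(P\cup Q)\ge\ell\ge f(Q)$, and so $f(P\cap Q)\le f(P)$.
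Intersecting the schedule with $Q$ therefore shows that $X\cap Q$ has the properties required of $Q$.
This contradicts minimality, so $Q=\emptyset$.

\emph{Construction of $X$ and $Y$.}
By Lemma~\ref{lem:back}, some refinement $\Pc'=(P'_j)_{j\in J'}$ of $\Pc$ avoids $x$.
We refine it further so that it is $(M^1\setminus\{x\})$-stable, and then restrict it so that it attains its rank $\ell$ in $M^1$.
Let $K'$ be its core.
By the maximality of $\ell$,
\[
\ell=\mu(K',M^1)\le\mu(K',M^1\setminus\{x\})\le\rho(\Pc',M^1\setminus\{x\})\le\ell .
\]
Let $Z'$ be the largest minimizer of $[K',M^1\setminus\{x\}]$.
It is a minimizer of $[K',M^1]$.
By Observation~\ref{obs:rank}(ii), each job of $A\setminus Z'$ lies in only finitely many $P'_j$.

Let $Y$ be the smallest minimizer of $[K\cup K',M^1]$.
The set $K\cup K'$ lies in the core of the restriction of $\Pc$ to $J'$, so $f(Y)=\ell$.
Hence $Y$ is a minimizer of both $[K,M^1]$ and $[K',M^1]$.
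In particular, $Y\supseteq Z\supseteq Q$.
The set $X:=Y\cap Z'$ is a minimizer of $[K',M^1]$ as well, and \eqref{eq:window} follows.

\emph{The schedule from $X$ to $Y$.}
The network $D[X,Y]$ with the bound $\kappa$ has depth at most $2(\kappa-\ell)+1\le2k-1\le d-1$.
By the induction hypothesis, it suffices to show that every $W\subseteq R\cap(Y\setminus X)$ with $|W|\le g$ is feasible in it.
Such a set $W$ is disjoint from $Z'$.
Using $(\ast)$ with $S=K\cup K'$, we see that all but finitely many $j\in J'$ satisfy
\[
j\notin W,\qquad W\cap P'_j=\emptyset,\qquad W\subseteq P^1_j,
\]
as well as the conclusion of \ref{B2} for $\Pc'$.
Take one such $j$, and let $P$ run through $L_j$ from $P'_j$ to $P^1_j$.
Each set $P\cap A$ lies in $[K',M^1]$ and costs at most $\kappa$.
By \eqref{eq:clip}, the set $((P\cap A)\cup X)\cap Y$ also costs at most $\kappa$.
The traces of these sets grow from $\emptyset$ to $W$ by at most one job at a time, so $W$ is feasible.
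\end{proof}

In the other direction, no single reachable set accounts for the common jobs of all refinements.

\begin{lemma}[Leaving a Reachable Set Behind]\label{lem:leave}
Let $Q$ be reachable.
Every front has a refinement in which each job of $Q$ lies in only finitely many sets.
\end{lemma}
\begin{proof}
Pass to a refinement $\Pc=(P_j)$ that is $Q$-stable and attains its rank $\rho$ in $Q$.
We must show $\rho=0$, so suppose $\rho>0$.
Let $F$ be the largest minimizer of $[K(\Pc)\cap Q,Q]$.
It is non-empty and reachable, and $f(F)=\rho$.
Call a set \emph{suitable} if it spans $F$ and satisfies $q\le\beta$.

Every refinement of $\Pc$ has a refinement $\Pc'$ that consists of suitable sets.
To obtain it, apply \ref{B1} and then restrict so that the rank $\rho$ is attained.
Observation~\ref{obs:rank}(ii) gives $K(\Pc')\cap Q\subseteq F$.
Hence each set $P'$ of $\Pc'$ satisfies
\[
\mu(P'\cap F,F)\ge\mu(K(\Pc')\cap Q,Q)=\rho=f(F).
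\]

In particular, for infinitely many $j$, the schedule $L_j$ has a suitable set contained in $P_j$.
For these $j$, let $X_j$ be the first suitable set of $L_j$.
By Lemma~\ref{lem:impossible}(ii), the family $(X_j)$ is not spread.
So some $x\in A$ lies in infinitely many $X_j$, and these sets form a refinement of $\Pc$.
Refine it to avoid $x$, by Lemma~\ref{lem:back}, and then once more so that its sets are suitable.
These suitable sets come strictly before the sets $X_j$, a contradiction.
\end{proof}

\subsection{Completing the Proof}

We now move backwards many times.
At each stage we set aside a finite group of schedules, and we leave behind the early jobs that are common in this group.
The groups then have little in common, whereas one reachable set meets the cores of all stages.

\begin{proof}[Proof of Theorem~\ref{thm:blocking}]
Take $\Pc^*$ and $m_0$ from Lemma~\ref{lem:cover}.
Let $p:=\lceil2/\delta\rceil$ and $z:=p^k$.
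For $i=1,\dots,z$, we choose a front $\Sc^i=(S^i_j)_{j\in J_i}$, a finite number $m_i\ge m_{i-1}$, and a finite set $E_i\subseteq J_i$.
The fronts satisfy $\Pc^*\ge\Sc^1\ge\dots\ge\Sc^z$, and the sets $E_i$ are pairwise disjoint.
Writing
\[
C_i:=\{x\in A: x\in P^*_j\text{ for at least $m_0$ indices }j\in E_i\},
\]
we require the following.
\begin{enumerate}[label=(\alph*)]
\item All sets of $\Sc^i$ satisfy $q\le\beta$.
\item Each job of $C_1\cup\dots\cup C_{i-1}$ lies in at most $m_i$ sets of $\Sc^i$.
\item $|E_i|\ge p\,m_i$.
\end{enumerate}
This is possible.
By Lemma~\ref{lem:cover}, the set $C_1\cup\dots\cup C_{i-1}$ is covered by finitely many reachable sets, one for each $m_0$-element subset of an earlier $E_{i'}$.
Starting from the previous front, apply Lemma~\ref{lem:leave} to each of them and then apply \ref{B1}.
This gives $\Sc^i$, and overspill gives $m_i$.
The set $E_i$ exists because $J_i$ is infinite.

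Pick $x_i\in K(\Sc^i)$ for each $i$.
All these jobs lie in $P^*_j$ for every $j\in J_z$.
By Lemma~\ref{lem:cover}, one reachable set $Q$ contains them all.
For an interval $I\subseteq\{1,\dots,z\}$, let
\[
r(I):=\mu(\{x_i:i\in I\},Q)\in\{1,\dots,k\}.
\]
Start with $I=\{1,\dots,z\}$, and cut $I$ into $p$ intervals of equal length.
If one of them has a smaller value of $r$, replace $I$ by it and repeat.
This happens at most $k-1$ times.
We end with an interval $I$ whose $p$ parts $I_\nu=\{a_\nu,\dots,b_\nu\}$, numbered from left to right, all satisfy $r(I_\nu)=r(I)$.
Let $F$ be a minimizer of $[\{x_i:i\in I\},Q]$.
It is non-empty and reachable.

For $1\le\nu\le p$ and $j\in E_{b_\nu}$, put $X_j:=S^{a_\nu}_j$.
Then $q(X_j)\le\beta$ by (a).
Moreover, $x_i\in S^i_j\subseteq X_j$ for all $i\in I_\nu$.
Hence $\mu(X_j\cap F,F)\ge r(I_\nu)=f(F)$, so $X_j$ spans $F$.

It remains to see that this family is spread.
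Choose $\nu$ uniformly at random, and then $j\in E_{b_\nu}$ uniformly at random.
Each index has probability at most $1/p$.
Fix $x\in A$, and let $\nu_0$ be the first $\nu$ with $x\in C_{b_\nu}$, or $\nu_0:=\infty$ if there is none.
For $\nu<\nu_0$, fewer than $m_0$ indices $j\in E_{b_\nu}$ have $x\in X_j$, because $X_j\subseteq P^*_j$.
For $\nu>\nu_0$, at most $m_{a_\nu}$ of them do, by (b).
In both cases, (c) shows that they form at most a fraction $1/p$ of $E_{b_\nu}$.
The value $\nu=\nu_0$ has probability at most $1/p$.
Thus $\Pr[x\in X_j]\le2/p\le\delta$.

We have found a spread family of the kind excluded by Lemma~\ref{lem:impossible}(ii).
So the counterexample does not exist.
This completes the induction, and with it the proofs of Theorems~\ref{thm:obstruction} and~\ref{thm:blocking}.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

From here on, all networks are finite again.
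Trying every job in Lemma~\ref{lem:first} would cost a factor $n$ at each level of the recursion.
We reduce this to a power of $\log n$ with the help of a \emph{guide}, which is an ordering of the jobs whose prefixes all have small cost.

\subsection{Searching for the First Job}

Let $D$ be a prepared network of depth at most $d$.
Let $v_1,\dots,v_n$ be a guide whose prefixes $A_i=\{v_1,\dots,v_i\}$ satisfy $f(A_i)\le\lambda+e$, and let $h:=\max\{2,h(d,e)\}$.
For $G\subseteq V$, define
\[
\varphi(G):=\max\{i\in\{0,\dots,n\}: G\text{ blocks }A_i\}.
\]
This function is monotone under inclusion.
By Lemma~\ref{lem:first}, $G$ is infeasible exactly if $\varphi(G)=n$.

A \emph{basis} is a set $C$ with $\varphi(C\setminus\{x\})<\varphi(C)$ for all $x\in C$.
A basis is an inclusion-minimal set blocking $A_{\varphi(C)}$, so by Theorem~\ref{thm:blocking} it has at most $h$ elements.
Deleting jobs greedily turns any set into a basis with the same value of $\varphi$.
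For a set of at most $2h$ jobs, this takes $4^h$ times polynomial time by Lemma~\ref{lem:traces}.

Large sets are handled by \emph{tests}, which will be recursive calls.
A test takes a job $v$ and a set $G$.
It returns either a $G$-schedule for $D_v$ within budget $k$, or a subset of $G$ of size at most $h$ that is infeasible in $D_v$.
Algorithm~\ref{alg:improve} uses tests to compute $\varphi$.
Its analysis by enforced elements follows \cite{SharirWelzl}.

\begin{algorithm}[h]
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\KwInput{a set $G\subseteq V$ and a basis $C_0\subseteq G$}
\KwOutput{a basis $C\subseteq G$ with $\varphi(C)=\varphi(G)$}
Order $G\setminus C_0$ uniformly at random as $x_1,\dots,x_m$, and let $G_i:=C_0\cup\{x_1,\dots,x_i\}$\;
$C\leftarrow C_0$\;
\While{$\varphi(C)<n$}{
  $v\leftarrow v_{\varphi(C)+1}$\;
  \lIf{a test finds $G$ feasible in $D_v$}{\Return $C$}
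  Find by binary search the least $i$ such that $G_i$ is infeasible in $D_v$\;
  Let $W\subseteq G_i$ be the infeasible set returned by the test for $G_i$\;
  Reduce $C\cup W$ to a basis $C'$ with $\varphi(C')=\varphi(C\cup W)$\;
  $C\leftarrow\textsc{Improve}(G_i,C')$\;
}
\Return $C$\;
\caption{$\textsc{Improve}(G,C_0)$}\label{alg:improve}
\end{algorithm}

\begin{lemma}[Few Tests Suffice]\label{lem:improve}
Algorithm~\ref{alg:improve} is correct.
Including its recursive calls, it makes at most $(2+\log n)^{O_h(1)}$ tests in expectation.
\end{lemma}
\begin{proof}
At the start of each iteration, there is an index $i_0$ with $C\subseteq G_{i_0}$ and $\varphi(C)=\varphi(G_{i_0})$.
This holds initially with $i_0=0$, and it is restored by each recursive call.
In particular, $G_{i_0}$ is feasible in $D_v$, so the index $i$ found by binary search exceeds $i_0$.
The set $G_{i-1}$ contains $C$ and is feasible in $D_v$, whereas $C\cup W$ blocks $A_{\varphi(C)}$ and is infeasible in $D_v$.
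Therefore
\begin{equation}\label{eq:jump}
\varphi(G_{i-1})=\varphi(C)<\varphi(C')\le\varphi(G_i).
\end{equation}
When the procedure returns, either $\varphi(C)=n$ or $G$ is feasible in $D_v$.
In both cases $\varphi(C)=\varphi(G)$.

Call $x\in G$ \emph{enforced} for the input $(G,C_0)$ if $\varphi(G\setminus\{x\})<\varphi(C_0)$.
Enforced jobs lie in $C_0$, so there are at most $h$ of them.
They remain enforced for $(G_i,C')$, since $G_i\subseteq G$ and $\varphi(C')\ge\varphi(C_0)$.
By \eqref{eq:jump}, the job $x_i\notin C_0$ is enforced for $(G_i,C')$ too.
So the recursion has depth at most $h$, and in particular it terminates.

By \eqref{eq:jump}, the direct recursive calls correspond to distinct indices $i$ with $\varphi(G_{i-1})<\varphi(G_i)$.
Condition on the set $G_i$, and fix a basis in $G_i$ with the same value of $\varphi$.
The inequality can hold only if $x_i$ lies in this basis, which has probability at most $h/i$.
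So the expected number of direct recursive calls is at most $h(1+\ln n)$, whatever the input.
Each call uses fresh randomness.
The expected total number of calls is thus at most $\sum_{l=0}^h\bigl(h(1+\ln n)\bigr)^l$, and each accounts for $O(1+\log n)$ tests.
\end{proof}

\subsection{The Recursion}

\begin{theorem}[Randomized FPT Algorithm for Networks]\label{thm:algorithm}
There are a function $F$ and a randomized algorithm with the following property.
Given a network, with arc multiplicities in binary, and an integer $k\ge\lambda$, it either finds an ordering of the jobs all of whose prefixes cost at most $k$, or correctly reports that none exists.
Its expected running time is $F(k-\lambda)$ times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
By Observation~\ref{obs:normal}, we may assume $\lambda=0$.
Keeping at most $k+1$ parallel copies of each arc does not change which sets cost at most $k$.
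Let $n=|V|\ge1$.

We obtain a guide by iterative compression.
Start with no arcs and any ordering, and insert the arcs one at a time.
A solution for the previous network is a guide for the current one, with prefixes of cost at most $k+1$.
If one of these networks has no solution, then neither has the input.
There are $O((k+1)n^2)$ rounds, so it suffices to solve the problem when such a guide is given.

We describe a procedure that takes a network, a guide, and a set $R$, and returns an $R$-schedule within budget $k$ or a small infeasible subset of $R$.
At the top level, $R=V$.
The procedure splits the network into blocks, and it restricts the guide and $R$ to each block.
By \eqref{eq:uncross}, this does not increase the largest cost of a prefix of the guide.
Trivial blocks are solved directly.
Any other block is prepared, after reversing it and its guide if necessary.

In a prepared block, run $\textsc{Improve}(R,\emptyset)$, and answer each test by applying the procedure to $D_v$ with the same guide.
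If the resulting basis blocks all jobs of the block, it is an infeasible subset of $R$.
Otherwise the last test has produced an $R$-schedule for the block.
By Lemma~\ref{lem:split}, we can return either an infeasible set from one block or the concatenation of the schedules of all blocks.

The initial depth is at most $2k+1$, and a prepared network has depth at least $2$.
By Lemma~\ref{lem:first}, the procedure therefore recurses for at most $2k$ levels.
Each level adds one arc, so all prefixes of all guides cost at most $3k+1$.
Hence Lemma~\ref{lem:improve} applies throughout with $h=\max\{2,h(2k+1,3k+1)\}$, and all returned infeasible sets have size at most $h$.
The value of $h$ is used only in the analysis.

Let $T=(2+\log n)^{O_k(1)}$ bound the expected number of tests in one block.
The blocks of a network have disjoint job sets, and each test concerns a network on the jobs of a single block.
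So the networks at level $l$ have at most $nT^l$ jobs in total, in expectation.
Each of them has at least one job, and hence the expected number of calls of the procedure is $O((k+1)nT^{2k})$.
The remaining work is at most $4^h$ times a fixed polynomial per call.
Finally, for every fixed $C$ we have $(2+\log n)^{C}\le C'n$ with $C'$ depending only on $C$.
This gives the stated running time.
\end{proof}

\subsection{Scheduling and Directed Width Parameters}

Lemma~\ref{lem:reduction} and Theorem~\ref{thm:algorithm} immediately give our main result.

\begin{corollary}[Budget Minimization with Small Range]\label{cor:bm}
\BM{} with integer costs and an arbitrary partial order has a zero-error randomized algorithm whose expected running time is $F(B-c_{\min})$ times a fixed polynomial in the input size.
If no ideal has negative cost, the parameter is the budget $B$ itself.
\end{corollary}

The \emph{directed cutwidth} of a digraph is the least $k$ for which its vertices can be ordered so that at most $k$ arcs enter each prefix.
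A \emph{directed path decomposition} \cite{Barat} is a sequence of vertex sets, called bags, with two properties.
Each vertex lies in a non-empty interval of bags, and for each arc $uv$ the first bag of $u$ is not later than the last bag of $v$.
The \emph{directed pathwidth} is the least possible size of a largest bag, minus one.

\begin{corollary}[Directed Pathwidth and Directed Cutwidth]\label{cor:width}
There are a function $F$ and a zero-error randomized algorithm that, given a digraph on $n$ vertices and an integer $k$, finds a directed path decomposition of width at most $k$ or reports that none exists, in expected time $F(k)\,n^{O(1)}$.
The same holds for orderings of directed cutwidth at most $k$.
\end{corollary}
\begin{proof}
For cutwidth, add isolated vertices $s$ and $t$ and apply Theorem~\ref{thm:algorithm}.

For pathwidth we use the known correspondence with unit costs, see \cite{Bulteau}.
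Each vertex $v$ gives a job $v^+$ of cost $1$ and a job $v^-$ of cost $-1$.
Let $u^+\unlhd v^-$ if $u=v$ or $uv$ is an arc.
No ideal has negative cost.
A schedule yields a decomposition with one bag for each prefix $P$, namely the set of all $v$ with $v^+\in P$ and $v^-\notin P$.
This bag has size $c(P)$.
Conversely, go through the bags of a decomposition.
At each bag, schedule $v^+$ for the vertices whose first bag it is, and then $v^-$ for the vertices whose last bag it is.
This is a schedule whose budget is the size of a largest bag.
So the directed pathwidth is at most $k$ if and only if the budget $k+1$ suffices, and Corollary~\ref{cor:bm} applies.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For integer costs, the failure of a budget is always witnessed by a number of jobs that depends only on the range.
A version of this fact for the choice of the first job leads to randomized FPT algorithms for \BM{} parameterized by the range, for directed pathwidth, and for directed cutwidth.

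Two questions are left open.
Randomness is used only for the orderings in Algorithm~\ref{alg:improve}, and we do not know whether it can be avoided.
Moreover, the compactness argument gives no explicit bound on $g$ and $h$, and hence none on $F$.
A quantitative proof of Theorem~\ref{thm:blocking} would give an explicit running time for the same algorithm.

\end{document}
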